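\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sg}{\Sigma}
\newcommand{\what}{\widehat}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Bmu}{B^{\mu}_{\max}}
\newcommand{\Bsg}{B^{\Sigma}_{\max}}
\newcommand{\Cbm}{C_{\rm bm}}
\newcommand{\Cba}{C_{{\rm bm},a}}

\begin{document}

\title{A Short Proof of Consistency for Bayesian Two-sample Tests in High-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lee, You and Lin that the maximum pairwise Bayes factor consistently tests the equality of two high-dimensional covariance matrices. Up to a deterministic penalty and a bounded error, each log Bayes factor is the minimum of an explicit function of one variable. Evaluating this function at the true variance settles the null hypothesis, and discarding nonnegative terms settles the alternative. Beyond normal linear model theory, the proof needs only Stirling's formula and the inequalities of Markov and Chebyshev. It also weakens the requirement on the prior dispersion exponent from $\alpha>12$ to $\alpha>4$. Under the alternative, the original statement is false for some hyperparameter values far from the recommended ones. We prove it for all the other values and give counterexamples for the excluded ones. The companion theorem for mean vectors is treated as well.
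\end{abstract}

Key words: Bayes factor consistency; high-dimensional covariance matrix; maximum pairwise Bayes factor; two-sample test.

\section{Introduction}\label{sec:intro}

Let two independent Gaussian samples be given,
\begin{equation}\label{model}
X_1,\ldots,X_{n_1}\overset{i.i.d.}{\sim}N_p(\mu_1,\sg_1),\qquad
Y_1,\ldots,Y_{n_2}\overset{i.i.d.}{\sim}N_p(\mu_2,\sg_2),
\end{equation}
whose dimension $p$ may be far larger than $n=n_1+n_2$. We ask whether the populations share a mean vector, or a covariance matrix. Tests built on sums of squares \citep{bai1996,li2012} suit differences spread over many entries, while those built on maxima \citep{cai2013,cai2014} suit differences confined to a few.

\cite{lyl2021}, hereafter LYL, constructed Bayesian tests of the second kind from the maximum pairwise Bayes factor (mxPBF) of \cite{lld2021}. A journal version appeared as \cite{lyl2024}; our theorem numbers and comments refer to the arXiv version only. \cite{kim2024} carried the method over to change point detection under conditions of the same form. The main result of LYL, their Theorem 3.1, is consistency of the covariance test. Its proof, the only one we know of, uses four lemmas, seven families of events controlled by chi-squared tail bounds, and third-order expansions of logarithms. The null and the two types of alternative each require a separate calculation.

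We derive all three cases from one formula, Lemma \ref{lem:min}. It expresses a log Bayes factor as a minimum, over a trial variance, of a sum in which the difference of slopes and the two residual variances occupy separate terms. Under the null these terms are independent, and one gamma integral controls all pairs of variables. Under the alternative a single pair suffices, so no exponential tail bound is needed. The resulting Theorem \ref{thm:cov} keeps the signal conditions of LYL with their original constants, and is stronger under the null. Under the alternative it includes two restrictions on hyperparameters that LYL do not state. Theorem \ref{thm:sharp} shows that their statement is false whenever either restriction fails.

Several ingredients have precedents. The pairwise regressions and the decomposition of the pooled sum of squares are classical and are used by LYL. Stirling's formula is a standard way of relating Bayes factors to likelihood ratios; see \citet[Section 4.2]{ormerod2017} for a two-sample instance. Replacing the fitted null parameter by the true one is a key step in \cite{wasserman2020}. Closest to our treatment of the null is \citet[proof of Theorem 2(b)]{walther2022}, who uses this replacement to split a two-sample likelihood ratio into independent parts. Computing moments of Gaussian likelihood ratios by gamma integrals is also classical \citep{box1949}. No result of these papers is assumed below.

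Section \ref{sec:mean} fixes notation and deals with the mean test. Section \ref{sec:cov} states the results for the covariance test, and Section \ref{sec:disc} contains closing remarks. Complete proofs follow in the supplementary material, with that of the main theorem in Section \ref{sec:proofcov}.

\section{Two-sample mean test}\label{sec:mean}

\subsection{Notation}

We write $a\vee b$ and $a\wedge b$ for the larger and the smaller of two numbers. For a constant $\alpha>0$, put
\[
m=n\vee p,\qquad L=\log m,\qquad \gamma=m^{-\alpha}.
\]
Limits are taken as $n_1\wedge n_2\to\infty$, and $p$ and the true parameters may vary along the sequence. The relation $x_n\ll y_n$ means $x_n/y_n\to0$. The vectors $\tilde X_j\in\mathbb R^{n_1}$ and $\tilde Y_j\in\mathbb R^{n_2}$ list the $j$th coordinates of the two samples, $\tilde Z_j\in\mathbb R^n$ is their concatenation, and $\|\cdot\|$ is the Euclidean norm. Covariance matrices are positive definite.

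\subsection{Maximum pairwise Bayes factor for two-sample mean test}

Take $\sg_1=\sg_2=(\sigma_{ij})$ in \eqref{model}, and test $H_0:\mu_1=\mu_2$ against $H_1:\mu_1\ne\mu_2$. Let $\what\sigma^2_{X_j}$, $\what\sigma^2_{Y_j}$ and $\what\sigma^2_{Z_j}$ be the empirical variances of $\tilde X_j$, $\tilde Y_j$ and $\tilde Z_j$, with divisors $n_1$, $n_2$ and $n$. The mxPBF of LYL is $\Bmu=\max_jB_j$, where
\[
B_j=\Big(\frac{\gamma}{1+\gamma}\Big)^{1/2}
\bigg(\frac{n\what\sigma^2_{Z_j}}{n_1\what\sigma^2_{X_j}+n_2\what\sigma^2_{Y_j}}\bigg)^{n/2}.
\]

\subsection{Bayes factor consistency}

We measure the signal in coordinate $j$ by $\lambda_j=n_1n_2(\mu_{1j}-\mu_{2j})^2/(n\sigma_{jj})$.

\begin{theorem}\label{thm:mean}
In model \eqref{model} with $\sg_1=\sg_2$, the following hold.
\begin{itemize}
\item[(i)] Under $H_0$, if $\alpha>2$, then $\Bmu=O_p(m^{-c})$ for every $0<c<\alpha/2-1$.
\item[(ii)] Under $H_1$, suppose that $\log p\le n\epsilon_0$ and $\max_j\lambda_j\ge\kappa L$, where the positive constants $\epsilon_0$ and $\kappa$ satisfy
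\begin{equation}\label{kappa}
\log(1+\kappa\epsilon_0)>\alpha\epsilon_0 .
\end{equation}
Then $1/\Bmu=O_p(m^{-c'})$ for some $c'>0$.
\item[(iii)] For any $\alpha>2$, $\epsilon_0$ and $\kappa$ that violate \eqref{kappa}, there is a sequence of models that meets the other assumptions of (ii) but not its conclusion.
\end{itemize}
\end{theorem}

Theorem 2.1 of LYL assumes $\log p\le n\epsilon_0$ and $\alpha>2(1+\epsilon_0)/(1-3\sqrt{C_1\epsilon_0})$, where $C_1>1$ and the denominator is understood to be positive. Part (i) therefore contains its null half. Its other half is the conclusion of (ii) for
\[
\kappa=\Big[\sqrt{2C_1}+\sqrt{2C_1+\alpha C_1\{1+(1+8C_1)\epsilon_0\}}\Big]^2>\alpha .
\]
Any fixed $\kappa>\alpha$ satisfies \eqref{kappa} for small enough $\epsilon_0$, so that half always holds when $\log p=o(n)$. In general, it holds exactly when \eqref{kappa} does. It fails, for example, when $\alpha=1000$, $\epsilon_0=0.01$ and $C_1=1.01$.

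\section{Two-sample covariance test}\label{sec:cov}

\subsection{Maximum pairwise Bayes factor for two-sample covariance test}

Now take $\mu_1=\mu_2=0$ and $\sg_k=(\sigma_{k,ij})$ in \eqref{model}, and test $H_0:\sg_1=\sg_2$ against $H_1:\sg_1\neq\sg_2$. Fix an ordered pair $(i,j)$ with $i\ne j$, which we usually omit from the notation. In population $k$, coordinate $i$ follows a normal linear regression on coordinate $j$, with slope and error variance
\[
a_k=\sigma_{k,ij}/\sigma_{k,jj},\qquad \tau_k=\sigma_{k,ii}-\sigma_{k,ij}^2/\sigma_{k,jj}\qquad(k=1,2).
\]
Let $2S_1$, $2S_2$ and $2S_0$ be the residual sums of squares from regressing $\tilde X_i$ on $\tilde X_j$, $\tilde Y_i$ on $\tilde Y_j$, and $\tilde Z_i$ on $\tilde Z_j$, all without intercept.

LYL compare the two separate regressions ($k=1,2$) with the pooled one ($k=0$). In regression $k$, the error variance has an inverse-gamma prior with shape $a_0$ and rate $b_k$. Given this variance, the slope has a normal prior centered at the least squares estimate, with $1/\gamma$ times the variance of that estimate. Here $a_0>0$ is fixed. The positive constants $b_0,b_1,b_2$, written $b_{0,ij},b_{01,ij},b_{02,ij}$ in LYL, may depend on the pair but stay in a fixed compact subset of $(0,\infty)$. With $n_0=n$ and $\nu_k=n_k/2+a_0$, the pairwise Bayes factor is
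\begin{equation}\label{pbf}
\begin{split}
\log B_{ij}&=\frac12\log\frac{\gamma}{1+\gamma}+\log\frac{(b_1b_2/b_0)^{a_0}}{\Gamma(a_0)}+\ell_1+\ell_2-\ell_0,\\
\ell_k&=\log\Gamma(\nu_k)-\nu_k\log(b_k+S_k),
\end{split}
\end{equation}
and the mxPBF is $\Bsg=\max_{i\ne j}B_{ij}$.

\subsection{Bayes factor consistency}

The conditions below are those of LYL. They involve constants $C_1>1$, $\Cbm>\sqrt{8(\alpha+1)}$ and $\Cba>\alpha+a_0+1$.
\begin{itemize}
\item[(A1)] $\epsilon_k:=L/n_k\to0$ for $k=1,2$.
\item[(A2)] The common error variance $\tau=\tau_1=\tau_2$ under $H_0$ satisfies $\min_{i\neq j}\tau\gg1/L$.
\item[(A3)] For some pair, $1/L\ll\tau_1\wedge\tau_2\le\tau_1\vee\tau_2\ll m$ and, for $k=1$ or $k=2$,
\begin{equation}\label{ratio}
\frac{\tau_k}{\tau_{3-k}}>\frac{1+\Cbm\sqrt{\epsilon_k}}{1-4\sqrt{C_1(\epsilon_1\vee\epsilon_2)}} .
\end{equation}
\item[(A3$^\star$)] For some pair, $\sigma_{1,ii}\vee\sigma_{2,ii}\ll m$ and, with $w_k=\epsilon_k/\{\sigma_{k,jj}(1-2\sqrt{C_1\epsilon_k})\}$,
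\begin{align}
(a_1-a_2)^2&\ge\frac{25}{2}C_1(\tau_1w_1+\tau_2w_2),\label{slope1}\\
(a_1-a_2)^2&\ge\frac{10n(w_1+w_2)}{n+2a_0}
\bigg[\frac{b_0}{L}+\Cba\Big\{\sum_{k=1}^2\sigma_{k,ii}\big(1+4\sqrt{C_1\epsilon_k}\big)+\frac{2b_0}{n}\Big\}\bigg].\label{slope2}
\end{align}
\end{itemize}
Define
\[
K=\Cbm+4\sqrt{C_1},\qquad a_\star=\frac{K^2}{8}-\frac{\alpha+1}{2}.
\]
The bounds on $\Cbm$ and $C_1$ give $a_\star>(\alpha+5)/2+\sqrt{8(\alpha+1)}$. Thus $a_\star>5$ always, and $a_\star>18$ when $\alpha>12$.

\begin{theorem}\label{thm:cov}
In model \eqref{model} with $\mu_1=\mu_2=0$, the following hold.
\begin{itemize}
\item[(i)] Under $H_0$, if $\alpha>4$ and (A2) holds, then $\Bsg=O_p(m^{-c})$ for every $0<c<\alpha/2-2$.
\item[(ii)] Under $H_1$, suppose that $n_1/n\to1/2$ and (A1) holds. Then $1/\Bsg=O_p(m^{-c'})$ for some $c'>0$ in each of the following cases:
\begin{itemize}
\item[(a)] (A3) holds and $a_0<a_\star$;
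\item[(b)] (A3$^\star$) holds and $\sup_{n,i,j}(b_1+b_2)/b_0<6$.
\end{itemize}
The restriction on $a_0$ can be dropped if the pair in (A3) has $\tau_1\vee\tau_2\le m^{o(1)}$. The restriction on the $b_k$ can be dropped if the pair in (A3$^\star$) has $\sigma_{1,ii}+\sigma_{2,ii}\gg1/L$.
\end{itemize}
\end{theorem}

For the null, Theorem 3.1 of LYL requires $\alpha>12$, (A1) and $n_1/n\to1/2$, so part (i) is stronger. For the alternative, it asserts (ii) without the restrictions on $a_0$ and the $b_k$. Both restrictions hold for the values $a_0=b_0=b_1=b_2=0.01$ that LYL recommend. The next theorem shows that neither can be relaxed, even to equality.

\begin{theorem}\label{thm:sharp}
Fix constants $\alpha,a_0,b_0,b_1,b_2,C_1,\Cbm,\Cba$ as above, and let $p=2$ and $n_1=n_2$, so that (A1) holds. If $a_0\ge a_\star$, there is a sequence $(\sg_1,\sg_2)$ satisfying (A3) for which $1/\Bsg=O_p(m^{-c'})$ fails for every $c'>0$. If $b_1+b_2\ge6b_0$, there is such a sequence satisfying (A3$^\star$).
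\end{theorem}

The two restrictions correspond to two steps of the original proof. Under (A3), it treats a term of size $a_0\log(\tau_1\vee\tau_2)$ as $o(L)$, which does not follow from $\tau_1\vee\tau_2\ll m$. Under (A3$^\star$), it bounds $b_1+b_2-b_0$ by $2b_0$. Theorem \ref{thm:cov} includes the cases in which these steps are valid.

\section{Discussion}\label{sec:disc}

The proof locates the source of each constant. Under the null, the largest of $p(p-1)$ variables with exponential tails contributes at most about $2\log p$, against a penalty of $\alpha L/2$; this gives $\alpha>4$. Under the alternative, the inverse-gamma priors are not scale invariant. Their shape matters when variances grow like a power of $m$, and their rates matter when variances are very small. We have not revisited the testing lower bound in Theorem 3.2 of LYL, which does not involve the Bayes factor and which they deduce from \cite{cai2013}.

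\appendix
\section*{Supplementary Material}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:mean}}

\begin{proof}
The one-way analysis of variance gives
\[
B_j=\Big(\frac{\gamma}{1+\gamma}\Big)^{1/2}\Big\{1+\frac{(\sqrt{\lambda_j}+\xi)^2}{Q}\Big\}^{n/2},
\]
where $\xi\sim N(0,1)$ and $Q\sim\chi^2_{n-2}$ are independent.

(i) A $\chi^2_1$ variable is stochastically smaller than a $\chi_2^2$ variable, so for $x\geq 0$,
\[
\bbP(\xi^2>xQ)\le\bbE e^{-xQ/2}=(1+x)^{-(n-2)/2}.
\]
Fix $r>1$ and choose $x$ with $(1+x)^{n/2}=m^r$. Summing over $j$, we get $\bbP(\Bmu>m^{r-\alpha/2})\le p\,m^{-r(1-2/n)}\to0$.

(ii) If $\lambda_j\ge\kappa L$, then $(\sqrt{\lambda_j}+\xi)^2/Q\ge\{\kappa+o_p(1)\}L/n$. Eventually $L/n\le\epsilon_0$, and concavity of the logarithm gives
\[
\log B_j\ge\frac{L}{2}\Big\{\frac{\log(1+\kappa\epsilon_0)}{\epsilon_0}-\alpha+o_p(1)\Big\}.
\]

(iii) Take $p=\lfloor e^{n\epsilon_0}\rfloor$, $\lambda_1=\kappa L$ and $\lambda_j=0$ for $j>1$. Since $L/n\to\epsilon_0$, the last display is an equality for $j=1$, while $\max_{j>1}B_j\to0$ in probability by (i). Hence $\log\Bmu\le o_p(L)$.
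\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}\label{sec:proofcov}

For a given pair, let $\what a_1$ and $\what a_2$ be the least squares slopes in the two samples, and put
\[
v=\|\tilde X_j\|^{-2}+\|\tilde Y_j\|^{-2},\qquad D=\frac{(\what a_1-\what a_2)^2}{2v}.
\]
A common slope $x$ leaves the sum of squares $2S_1+2S_2+\|\tilde X_j\|^2(x-\what a_1)^2+\|\tilde Y_j\|^2(x-\what a_2)^2$. Minimizing over $x$ gives $S_0=S_1+S_2+D$. By normal linear model theory, conditionally on $\tilde Z_j$ the variables $S_1$, $S_2$ and $\what a_1-\what a_2$ are independent, with
\begin{equation}\label{laws}
\frac{2S_k}{\tau_k}\sim\chi^2_{n_k-1},\qquad
\what a_1-\what a_2\sim N\Big(a_1-a_2,\ \frac{\tau_1}{\|\tilde X_j\|^2}+\frac{\tau_2}{\|\tilde Y_j\|^2}\Big).
\end{equation}

\begin{lemma}\label{lem:min}
Let $\phi(x)=x-1-\log x\ge0$, $\beta=b_1+b_2-b_0$ and $t_k=(b_k+S_k)/\nu_k$ for $k=0,1,2$. The function
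\[
F(t)=\frac{D-\beta}{t}+\nu_1\phi\Big(\frac{t_1}{t}\Big)+\nu_2\phi\Big(\frac{t_2}{t}\Big)-a_0\log t,\qquad t>0,
\]
is minimized at $t_0$. Moreover, uniformly in the data and the pair,
\begin{equation}\label{key}
\log B_{ij}=\min_{t>0}F(t)-\frac{\alpha}{2}L-\frac12\log\frac{n_1n_2}{n}+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Since $\nu_1+\nu_2=\nu_0+a_0$ and $D-\beta+\nu_1t_1+\nu_2t_2=\nu_0t_0$,
\begin{equation}\label{expand}
F(t)=\nu_0\phi(t_0/t)+\nu_0\log t_0-\nu_1\log t_1-\nu_2\log t_2-a_0 .
\end{equation}
Only the first term depends on $t$, and it vanishes at $t_0$. By Stirling's formula, $\ell_k=-\nu_k\log t_k-\nu_k-\frac12\log n_k+O(1)$. Substituting in \eqref{pbf} gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
We have $0\le\log(n_1n_2/n)\le L$ once $n_1,n_2\ge2$, so by \eqref{key} it remains to bound $\min F$.

\medskip\noindent\textbf{Consistency under $H_0$.}
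Evaluate $F$ at the true variance $\tau$. The inequalities $\phi(x+y)\le\phi(x)+y$ for $y\ge0$ and $-\log\tau\le1/\tau$ give
\[
\min F\le F(\tau)\le W_{ij}+\frac{a_0+b_0}{\tau},\qquad
W_{ij}:=\frac D\tau+\sum_{k=1}^2\nu_k\phi\Big(\frac{S_k}{\nu_k\tau}\Big).
\]
By \eqref{laws}, the three terms of $W_{ij}$ are independent and their laws do not depend on the pair. Indeed, $2D/\tau\sim\chi_1^2$, and $S_k/\tau$ is a standard gamma variable of shape $\nu_k-h$, where $h=a_0+1/2$. Fix $0<\theta<1$. Then $\bbE e^{\theta D/\tau}=(1-\theta)^{-1/2}$, and for a standard gamma variable $G$ of shape $\nu-h$,
\[
\bbE e^{\theta\nu\phi(G/\nu)}
=\Big(\frac{\nu}{e}\Big)^{\theta\nu}\frac{\Gamma\{(1-\theta)\nu-h\}}{(1-\theta)^{(1-\theta)\nu-h}\,\Gamma(\nu-h)}
\longrightarrow(1-\theta)^{-1/2}\quad\text{as }\nu\to\infty,
\]
by Stirling's formula $\Gamma(x-h)\sim\sqrt{2\pi}\,x^{x-h-1/2}e^{-x}$. Thus $\bbE\sum_{i\ne j}e^{\theta W_{ij}}=O(p^2)$, and Markov's inequality gives $\max_{i\neq j}W_{ij}\le(2/\theta)\log p+O_p(1)$. By (A2), $(a_0+b_0)/\tau=o(L)$ uniformly over pairs. Hence
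\[
\log\Bsg\le\{2/\theta-\alpha/2+o_p(1)\}L,
\]
and (i) follows on taking $\theta$ close to one.

\medskip\noindent\textbf{Consistency under (A3).}
Take the pair in (A3) and discard the term $D/t\ge0$ from $F$. By \eqref{expand} with $D$ replaced by zero, what remains is minimized at $t_*=(b_0+S_1+S_2)/\nu_0$. The identity
\begin{equation}\label{cosh}
\phi(x)+\phi(y)=2\phi\Big(\frac{x+y}{2}\Big)+g\Big(\log\frac xy\Big),\qquad g(z):=2\log\cosh\frac z2,
\end{equation}
therefore gives
\[
\min F\ge(\nu_1\wedge\nu_2)\,g\Big(\log\frac{t_1}{t_2}\Big)-\frac{\beta}{t_*}-a_0\log t_* .
\]
Put $\delta=\sqrt{2L/n}$, so that $n^{-1/2}\ll\delta\ll1$ and $\sqrt{\epsilon_k}/\delta\to1$. By \eqref{laws}, Chebyshev's inequality and $1/\tau_k=o(L)$,
\[
\frac{t_k}{\tau_k}=1+O_p(n^{-1/2})+o(L/n)=1+o_p(\delta)\quad(k=1,2),\qquad
t_*=\{1+o_p(1)\}\frac{\tau_1+\tau_2}{2}.
\]
In particular $\beta/t_*=o_p(L)$, and \eqref{ratio} yields $|\log(t_1/t_2)|\ge\{K+o_p(1)\}\delta$. The function $g$ is even, increases on $[0,\infty)$, and satisfies $g(z)\sim z^2/4$ as $z\to0$. As $\nu_1\wedge\nu_2\sim n/4$, the term containing $g$ is at least $\{K^2/8+o_p(1)\}L$. By \eqref{key},
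\[
\log B_{ij}\ge\{a_\star+o_p(1)\}L-a_0\log(\tau_1\vee\tau_2).
\]
Eventually $\log(\tau_1\vee\tau_2)\le L$, so any $0<c'<a_\star-a_0$ will do. If $\tau_1\vee\tau_2\le m^{o(1)}$, any $0<c'<a_\star$ will do, whatever the value of $a_0$.

\medskip\noindent\textbf{Consistency under (A3$^\star$).}
Take the pair in (A3$^\star$) and discard the two $\phi$ terms instead:
\[
\min F=F(t_0)\ge\frac{D-\beta}{t_0}-a_0\log t_0 .
\]
Put $s=\sigma_{1,ii}+\sigma_{2,ii}+2b_0/n$ and $\bar v=\sum_{k=1}^2(n_k\sigma_{k,jj})^{-1}$. By the law of large numbers for chi-squared variables, $v/\bar v\to1$ in probability and, with probability tending to one,
\[
t_0\le(2b_0+\|\tilde X_i\|^2+\|\tilde Y_i\|^2)/n\le s\le m .
\]
Condition \eqref{slope2} implies $(a_1-a_2)^2\ge\{10+o(1)\}\bar v\,(b_0+\Cba sL)$. The variance of $\what a_1-\what a_2$ in \eqref{laws} is at most $sv$, which is thus $o_p\{(a_1-a_2)^2\}$. By Chebyshev's inequality,
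\[
D=\{1+o_p(1)\}\frac{(a_1-a_2)^2}{2\bar v}\ge\{5+o_p(1)\}(b_0+\Cba sL).
\]
By assumption, either $\sup\beta/b_0<5$ or $sL\to\infty$. In both cases $D-\beta\ge4\Cba sL$ with probability tending to one. On these events $\min F\ge(4\Cba-a_0)L$, so
\[
\log B_{ij}\ge\Big(4\Cba-a_0-\frac{\alpha+1}{2}\Big)L+O(1).
\]
The coefficient of $L$ is positive because $\Cba>\alpha+a_0+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Here $m=n$, $\nu_1=\nu_2$ and $\log(n_1n_2/n)=L+O(1)$. Every estimate below holds for both ordered pairs $(1,2)$ and $(2,1)$.

Suppose first that $a_0\ge a_\star$. Let $\sg_k=\tau_kI_2$, where $\tau_2=n/L$ and $\tau_1/\tau_2$ exceeds the right side of \eqref{ratio} by $1/n$. Then (A3) holds and, as in the preceding proof, $\log(t_1/t_2)=\{K+o_p(1)\}\delta$. At $t=(t_1+t_2)/2$ we have $\log t=\{1+o_p(1)\}L$, and $(D-\beta)/t=O_p(1)$ by \eqref{laws}. Hence \eqref{cosh} gives $F(t)=\{K^2/8-a_0+o_p(1)\}L$. By \eqref{key},
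\[
\log\Bsg\le\{a_\star-a_0+o_p(1)\}L,
\]
which rules out every $c'>0$.

Suppose next that $b_1+b_2\ge6b_0$, that is, $\beta\ge5b_0$. Let
\[
\sg_1=\sigma\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad
\sg_2=\sigma\begin{pmatrix}1&-\rho\\ -\rho&1\end{pmatrix},\qquad \sigma=L^{-3}.
\]
The left side of \eqref{slope2} is $4\rho^2$, and its right side does not involve $\rho$. Choose $\rho>0$ to make them equal, which gives
\[
n\sigma\rho^2=10b_0+O(L^{-2}).
\]
So $\rho^2$ has order $L^3/n$, and the matrices are positive definite for large $n$. The right side of \eqref{slope1} is $O(L/n)$, so (A3$^\star$) holds. By Lyapunov's central limit theorem,
\[
\xi:=\frac{\tilde X_1^T\tilde X_2-\tilde Y_1^T\tilde Y_2-n\sigma\rho}{\sigma\sqrt n}
\]
converges in distribution to $N(0,1)$. Each of the four columns has squared norm $(n\sigma/2)\{1+O_p(n^{-1/2})\}$, and both inner products in $\xi$ are $O_p(n\sigma\rho)$. It follows that $\what a_1-\what a_2=2(\rho+\xi/\sqrt n)+O_p(\rho/\sqrt n)$ and
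\[
D=\frac\sigma2(\sqrt n\rho+\xi)^2+O_p(n^{-1/2})=5b_0+\sqrt{10b_0}\,L^{-3/2}\xi+O_p(L^{-2}).
\]
Evaluate $F$ at the common error variance $\tau=\sigma(1-\rho^2)$. Since $t_k/\tau=1+O_p(n^{-1/2})$, the terms $\nu_k\phi(t_k/\tau)$ are $O_p(1)$. Also $-a_0\log\tau=O(\log L)$. By \eqref{key} and $\beta\ge5b_0$,
\[
\log\Bsg\le\sqrt{10b_0}\,L^{3/2}\xi+O_p(L).
\]
Hence $\liminf\bbP(\Bsg<1)\ge1/2$, which again rules out every $c'>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Saranadasa(1996)]{bai1996}
Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica} \textbf{6}, 311--329.

\bibitem[Box(1949)]{box1949}
Box, G. E. P. (1949). A general distribution theory for a class of likelihood criteria. \emph{Biometrika} \textbf{36}, 317--346.

\bibitem[Cai et al.(2013)]{cai2013}
Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. \emph{Journal of the American Statistical Association} \textbf{108}, 265--277.

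\bibitem[Cai et al.(2014)]{cai2014}
Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{Journal of the Royal Statistical Society, Series B} \textbf{76}, 349--372.

\bibitem[Kim et al.(2024)]{kim2024}
Kim, J., Lee, K. and Lin, L. (2024). Bayesian optimal change point detection in high-dimensions. arXiv:2411.14864.

\bibitem[Lee, Lin and Dunson(2021)]{lld2021}
Lee, K., Lin, L. and Dunson, D. (2021). Maximum pairwise Bayes factors for covariance structure testing. \emph{Electronic Journal of Statistics} \textbf{15}. arXiv:1809.03105.

\bibitem[Lee, You and Lin(2021)]{lyl2021}
Lee, K., You, K. and Lin, L. (2021). Bayesian optimal two-sample tests in high-dimension. arXiv:2112.02580.

\bibitem[Lee, You and Lin(2024)]{lyl2024}
Lee, K., You, K. and Lin, L. (2024). Bayesian optimal two-sample tests for high-dimensional Gaussian populations. \emph{Bayesian Analysis} \textbf{19}(3). doi:10.1214/23-BA1373.

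\bibitem[Li and Chen(2012)]{li2012}
Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. \emph{The Annals of Statistics} \textbf{40}, 908--940.

\bibitem[Ormerod et al.(2017)]{ormerod2017}
Ormerod, J. T., Stewart, M., Yu, W. and Romanes, S. E. (2017). Bayesian hypothesis tests with diffuse priors: Can we have our cake and eat it too? arXiv:1710.09146.

\bibitem[Walther(2022)]{walther2022}
Walther, G. (2022). Tail bounds for empirically standardized sums. arXiv:2109.06371.

\bibitem[Wasserman et al.(2020)]{wasserman2020}
Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proceedings of the National Academy of Sciences} \textbf{117}, 16880--16890.

\end{thebibliography}

\end{document}
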